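# Sharp Rates for Scrambled Nets on Integrands with Power Singularities on Unknown Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** We study integrands on $[0,1]^d$ that grow at most like the power $-A$ of the distance to an unknown compact null set $Z$, with matching bounds on mixed partial derivatives up to order $k\le d$. Whenever that power is integrable, we determine the worst case mean absolute error of scrambled nets, up to constants independent of $Z$ and of the sample size $n$. For a fixed number of singular points and $k>d/2-A$, the error has order $n^{-1+A/d}$. This removes the $\epsilon$ from a theorem of Owen, needs derivatives of order at most $\lceil d/2\rceil$, and cannot be improved by any randomized method. Over all $Z$ obeying an $s$-dimensional covering bound, with $A<d-s$, scrambled nets have optimal order among nonadaptive methods. For $s>0$ we also find the optimal exponent for adaptive methods, which can be strictly better.

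## 1 Introduction

Randomized quasi-Monte Carlo (RQMC) estimates the integral

$$I=I(f)=\int_{[0,1]^d}f(x)\,dx \tag{1}$$

by an average

$$\hat I=\hat I(f)=\frac1n\sum_{i=1}^n f(x_i), \tag{2}$$

in which each $x_i$ is uniformly distributed and the points together have a small star discrepancy $D_n^*$. The Koksma–Hlawka inequality gives no error bound when $f$ is unbounded.

Owen (2006b, Theorem 1) nevertheless found a rate for a singularity at an unknown interior point $z$. He assumes that $|\partial^uf(x)|\le B\|x-z\|^{-A-|u|}$ for all $u\subseteq\{1,\dots,d\}$, where $0<A<d$, and that $D_n^*=O(n^{-1+\epsilon})$. His conclusion is

$$E|\hat I-I|=O\bigl(n^{(-1+\epsilon)(d-A)/d}\bigr). \tag{3}$$

This leaves open whether the $\epsilon$ is needed, whether all the derivatives are needed, and whether another method could do better. It also leaves out singularities on curves, surfaces and rougher sets.

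We replace $\|x-z\|$ by the distance to a compact null set $Z$, and we impose the derivative bounds only for $|u|\le k$. Theorem 1 gives the exact order of the worst case mean error of scrambled nets, for every $Z$ for which the bound on $|f|$ is integrable. From it, and from further lower bounds and an adaptive construction, we obtain the following.

* For a fixed number of singular points and $k>d/2-A$, scrambled nets have mean error $O(n^{-1+A/d})$, uniformly in the locations. No randomized method has a better worst case order, even if it samples adaptively. For smaller $k$, no nonadaptive method attains this rate.
* Suppose that $Z$ can be covered by $Mr^{-s}$ balls of radius $r$ for every $r\le1$, and that $A<d-s$. Then scrambled nets attain the error exponent
$$\alpha=\min\Bigl\{\frac12+\frac kd,\ 1-\frac A{d-s},\ \frac{d-A-s/2}{d}\Bigr\},$$
with a factor $\sqrt{\log n}$ in two borderline cases. Over this family of sets the rate is optimal among nonadaptive methods, including the logarithm.
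* For the same family with $s>0$, the optimal exponent for adaptive methods is obtained by changing the last denominator from $d$ to $s$. The adaptive method needs the parameters of the class, but not $Z$.

Section 2 describes earlier work. Section 3 gives the inequality that takes the place of Koksma–Hlawka, and Section 4 fixes notation. Section 5 proves the RQMC rates, along with a bound for general randomizations that contains (3). Section 6 treats optimality and adaptive sampling. Section 7 compares with plain Monte Carlo and says what remains open.

## 2 Literature

Most work on unbounded integrands puts the singularity on the boundary of the cube. This line began with Sobol' (1973). Rates were given by Owen (2006a), and variance bounds by Liu (2024), among others. He (2018) combines boundary singularities with discontinuities. For bounded integrands that jump across a hypersurface, He & Wang (2015) use Minkowski content to get the scrambled net rate $n^{-1/2-1/(2d)}$. That is the formal case $A=0$, $s=d-1$ of the third exponent in $\alpha$.

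The closest successor of Owen (2006b) is Basu & Owen (2018). They take $d=2$ and a singularity of strength $A<1$ on the known diagonal, with bounds on all derivatives through order two. They obtain the deterministic rate $(\log n/n)^{(1-A)/2}$ and show that low variation extensions cannot give a better bound. They reach $n^{-1+A+\epsilon}$ when $f$ is $|x^1-x^2|^{-A}$ times a smooth function. For any rectifiable curve in the square, at an unknown location and with bounds through order one only, we get mean error of order at most $n^{-\min(3/4-A/2,\,1-A)}$ from scrambled nets and $n^{-1+A}$ adaptively, provided $A\ne1/2$.

Some general results also apply to singular integrands. Owen & Rudolf (2021) interpolate between $L^1$ and $L^2$ to get the scrambled net rate $n^{-1+1/p}$ for $f\in L^p$, $1<p<2$. When $A\ge(d-s)/2$ this already gives our upper exponent up to an $\epsilon$. Ye, Zhu & Pan (2026) bound the error of medians of scrambled nets on $L^p$ and, up to an $\epsilon$ in the exponent, on Haar wavelet spaces. One of their examples has interior singularities.

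Plaskota & Wasilkowski (2005) show that adaptive sampling helps for piecewise smooth univariate integrands with unknown breakpoints. Heinrich (2024) shows that it can help polynomially in randomized mean computation.

Our tools are classical. We use the cube decomposition of Whitney (1934) and the construction of Smolyak (1963), with a modified index set in the manner of Griebel & Knapek (2000). Exactness of nets on step functions is exploited by Heinrich, Hickernell & Yue (2004). Lower bounds from bumps with random signs are due to Bakhvalov (1959). The error functional (9) below has the form of Holmstedt's (1970) formula for the $K$-functional between $L^1$ and $L^2$.

## 3 Use of Step Function Approximations

Suppose that each $x_i$ is uniform and that

$$\operatorname{Var}\hat I(g)\le\Gamma\|g\|_2^2/n\quad\text{for all }g\in L^2. \tag{4}$$

Let $\widetilde f$ satisfy $\hat I(\widetilde f)=I(\widetilde f)$ with probability one. If $f-\widetilde f=g_1+g_2$, then

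$$E|\hat I(f)-I(f)|\le2\|g_1\|_1+(\Gamma/n)^{1/2}\|g_2\|_2. \tag{5}$$

We will take $\widetilde f$ to be a step function that a net integrates exactly. Its variation does not appear in (5), so the obstruction found by Basu & Owen (2018) does not arise. The function $g_1$ will be the part of $f-\widetilde f$ on the set of volume $1/n$ nearest to $Z$.

## 4 Notation

Points are written $x=(x^1,\dots,x^d)$. Distances and balls refer to the maximum norm $\|\cdot\|$; other norms only change constants. For $u\subseteq\{1,\dots,d\}$, the derivative $\partial^uf$ is taken once in each $x^j$ with $j\in u$, in increasing order of $j$. We put $\Omega=[0,1)^d$ and $h=n^{-1/d}$.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when this holds in both directions. Constants may depend on $d,A,k,b,t$, and on $s,M$ where those appear. They never depend on $n$, $f$, $Z$ or the number $L$ of singular points.

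An elementary interval in base $b\ge2$ is a set $\prod_j[a_jb^{-\ell_j},(a_j+1)b^{-\ell_j})\subseteq\Omega$ with integers $a_j,\ell_j\ge0$. It is a $b$-adic cube if all $\ell_j$ are equal. A $(t,m,d)$-net consists of $b^m$ points and integrates exactly the indicator of each elementary interval of volume at least $b^{t-m}$. In a $(t,d)$-sequence, each block $x_{ib^m+1},\dots,x_{(i+1)b^m}$ with $m\ge t$ is such a net.

After nested uniform scrambling, a net remains a net with probability one, and each point is uniform (Owen 1995). Moreover (4) holds with $\Gamma=b^t((b+1)/(b-1))^d$ (Owen 1998). By *scrambled net points* we mean either a scrambled $(t,m,d)$-net, or the first $n$ points of a scrambled $(t,d)$-sequence for any $n\ge1$.

The symbols $\sigma_i$ denote independent uniform signs. By symmetry and Khintchine's inequality,

$$E\Bigl|c+\sum_i\sigma_ia_i\Bigr|\ge3^{-1/2}\Bigl(\sum_ia_i^2\Bigr)^{1/2}\quad\text{for real }c,a_i. \tag{6}$$

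Fix a smooth $\psi\ge0$ with compact support in $(0,1)^d$, such that $I(\psi)>0$ and $|\partial^u\psi|\le1$ for all $u$. For a cube $Q=y+[0,r)^d$, put $\psi_Q(x)=\psi((x-y)/r)$. We call $y$ the corner of $Q$.

## 5 Integrable Singularities on a Set

### 5.1 Growth conditions

Fix $A>0$ and an integer $0\le k\le d$. Let $Z\subset[0,1]^d$ be a nonempty compact set of volume zero, and let $\delta(x)$ be the distance from $x$ to $Z$. We call $Z$ *admissible* if $\int_\Omega\delta^{-A}\,dx<\infty$. The class $F(Z)$ consists of the measurable $f:[0,1]^d\to\mathbb R$ for which the following derivatives exist and satisfy

$$|\partial^uf(x)|\le\delta(x)^{-A-|u|},\qquad x\notin Z,\quad|u|\le k. \tag{7}$$

A factor $B$ on the right would multiply all errors by $B$. Owen's condition is the case $Z=\{z\}$, $k=d$.

Let $v(r)=\operatorname{vol}\{x\in\Omega\mid\delta(x)\le r\}$, and let $\rho(y)=\min\{r\mid v(r)\ge y\}$ for $0<y\le1$. Thus $\rho$ is the increasing rearrangement of $\delta$. Define

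$$G_n(r)=r^{-A}\min(1,h/r)^k,\qquad r>0. \tag{8}$$

This function decreases, and $G_n(r)\le\lambda^{A+k}G_n(\lambda r)$ for $\lambda\ge1$. The error will be governed by

$$R_n(Z)=\int_0^{1/n}G_n(\rho(y))\,dy+\Bigl(\frac1n\int_{1/n}^1G_n(\rho(y))^2\,dy\Bigr)^{1/2}. \tag{9}$$

With $\rho_n(w)=n^{1/d}\rho(w/n)$, a change of variable gives

$$n^{1-A/d}R_n(Z)=\int_0^1G_1(\rho_n(w))\,dw+\Bigl(\int_1^nG_1(\rho_n(w))^2\,dw\Bigr)^{1/2}. \tag{10}$$

**Lemma 1.** *Let $Z$ be admissible.*

*(a) If $1\le n'\le n$, then $n'R_{n'}(Z)\le8^{A+k}(n'/n)^{A/d}\,nR_n(Z)$.*

*(b) If $k>d/2-A$, then $R_n(Z)\asymp R_n^0(Z)$, where $R_n^0$ is (9) with $G_n(r)$ replaced by $r^{-A}1_{r\le h}$.*

*Proof:* Let $0<r\le1$. A ball of radius $r$ centered in $[0,1]^d$ meets $\Omega$ in volume at least $r^d$, so $v(r)\ge r^d$. Take a maximal subset of $Z$ with pairwise distances above $r$, and let $N$ be its size. Then $v(r)\ge N(r/2)^d$, and $v(\lambda r)\le N(4\lambda r)^d$ for $\lambda\ge1$. Hence

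$$v(\lambda r)\le(8\lambda)^dv(r). \tag{11}$$

It follows that $\rho(y)\le8(y/y')^{1/d}\rho(y')$ for $y\le y'$. This is trivial if $\lambda=(y'/y)^{1/d}/8$ is at most one, and otherwise it comes from (11) with $r=\rho(y')/\lambda$. So $\rho_n(w)\le8\rho_{n'}(w)$ for $w\le n'$, and (10) gives (a).

For (b), clearly $R_n^0\le R_n$. Since $v(h)\ge1/n$, the first integral in (9) is the same for both. By (11) and $2(A+k)>d$,

$$(R_n-R_n^0)^2\le\frac1n\int_{\delta>h}G_n(\delta)^2dx\le\frac{h^{-2A}}n\sum_{j\ge0}2^{-2j(A+k)}v(2^{j+1}h)\lesssim\frac{h^{-2A}v(h)}n .$$

Finally, $\rho(y)\le h$ for $y\le v(h)$, so

$$R_n^0\ge h^{-A}\Bigl(\frac1n+\Bigl(\frac{v(h)-1/n}n\Bigr)^{1/2}\Bigr)\ge h^{-A}\Bigl(\frac{v(h)}n\Bigr)^{1/2}.\qquad\square$$

Thus, once $k>d/2-A$, only the region within distance $n^{-1/d}$ of $Z$ affects the order of $R_n$.

### 5.2 Approximation away from $Z$

Call a $b$-adic cube of side $r$ *clear* if $\delta\ge r$ on it. The cube $\Omega$ is not clear. The maximal clear cubes, called Whitney cubes, partition $\Omega\setminus Z$. The parent of a Whitney cube is not clear, so $r\le\delta\le2br$ on a Whitney cube of side $r$.

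**Lemma 2.** *Let $k\le\max(1,d-1)$, let $Q$ be a $b$-adic cube of side $r$, and let $q\ge0$ be an integer. From at most $Cb^q$ values of $f$, and without knowing $Z$, one can form a linear combination $S_{Q,q}f$ of indicators of elementary intervals in $Q$ of volume at least $b^{-q}r^d$, with the following property. If $f\in F(Z)$ and $Q$ is clear, then*

$$\sup_Q|f-S_{Q,q}f|\le C_1r^{-A}b^{-qk/d},$$

*where $C$ and $C_1$ depend only on $d$, $k$ and $b$.*

*Proof:* For $k=0$ take $S_{Q,q}f=0$. Let $k\ge1$, and put $g(x)=r^Af(y+rx)$ on $\Omega$, where $y$ is the corner of $Q$. If $Q$ is clear, then $|\partial^ug|\le1$ for $|u|\le k$.

Let the operator $T^j_i$ replace the argument $x^j$ by $b^{-i}\lfloor b^ix^j\rfloor$, and put $T^j_{-1}=0$. For $\ell\in\mathbb N_0^d$ define

$$\Delta_\ell=\prod_{j=1}^d\bigl(T^j_{\ell_j}-T^j_{\ell_j-1}\bigr),\qquad|\ell|=\sum_j\ell_j,\qquad\omega(\ell)=\max_j\ell_j-\min_j\ell_j .$$

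The function $\Delta_\ell g$ is constant on the elementary intervals with sides $b^{-\ell_j}$, and it is determined by $b^{|\ell|}$ values of $g$.

Sort the entries of $\ell$ as $\ell_{(1)}\ge\dots\ge\ell_{(d)}$, and let $\ell_{[k]}$ be the sum of the first $k$. Apply the mean value theorem in those of the corresponding coordinates that have $\ell_j\ge1$. This gives $|\Delta_\ell g|\le2^db^{k-\ell_{[k]}}$. Also

$$d\,\ell_{[k]}-k|\ell|=\sum_{i\le k<j}(\ell_{(i)}-\ell_{(j)})\ge\omega(\ell),$$

because either $1\le k<d$, or $d=1$ and $\omega=0$. Therefore

$$|\Delta_\ell g|\lesssim b^{-k|\ell|/d-\omega(\ell)/d}. \tag{12}$$

So $\sum_\ell\Delta_\ell g$ converges absolutely and uniformly. Its partial sum over $\{0,\dots,N\}^d$ is $T^1_N\cdots T^d_Ng$, which tends to $g$ because $g$ is Lipschitz.

Keep the terms with $|\ell|+\omega(\ell)/d\le q$, and undo the scaling to define $S_{Q,q}f$. At most $(2w+1)^d$ vectors have $|\ell|=N$ and $\omega(\ell)=w$, since all their entries are within $w$ of $N/d$. The number of function values used is therefore at most

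$$\sum_{w\ge0}(2w+1)^d\sum_{N\le q-w/d}b^N\lesssim b^q.$$

By (12), the omitted terms total at most a constant times

$$\sum_w(2w+1)^db^{-w/d}\sum_{N>q-w/d}b^{-kN/d}\lesssim b^{-qk/d}\sum_w(2w+1)^db^{-w(d-k)/d^2}.$$

The last sum converges for $k<d$, and for $d=1$ only $w=0$ occurs. $\square$

**Lemma 3.** *Let $k\le\max(1,d-1)$, $n=b^m$ and $f\in F(Z)$. There is a finite linear combination $\widetilde f$ of indicators of elementary intervals of volume at least $b^{t-m}$ such that $|f-\widetilde f|\lesssim G_n(\delta)$ on $\Omega\setminus Z$.*

*Proof:* Let $Q$ be a Whitney cube of side $r=b^{-j}$, and put $q=m-t-jd$.

If $q\ge0$, set $\widetilde f=S_{Q,q}f$ on $Q$. There are finitely many such cubes. They have $r\ge h$ and $b^{-q/d}=b^{t/d}h/r$. Lemma 2 gives $|f-\widetilde f|\lesssim G_n(r)\lesssim G_n(\delta)$ on $Q$.

Set $\widetilde f=0$ everywhere else. On a Whitney cube with $q<0$ we have $\delta\le2br\lesssim h$, and so $|f|\le\delta^{-A}\lesssim G_n(\delta)$. $\square$

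### 5.3 Error rates

The next lemma supplies the lower bound. It allows nonlinear estimates, and it allows nodes outside the cube, which we need in Section 6.

**Lemma 4.** *Let $Z$ be admissible. Let $x_1,\dots,x_n$ be random points of $\mathbb R^d$, chosen without reference to $f$, with $\Pr(x_i\in U)\le\operatorname{vol}(U)$ for all Borel sets $U$. Let $\hat I$ be any estimate determined by the random seed and the values $f(x_i)$. Then $E|\hat I-I|\gtrsim R_n(Z)$ for some $f$ that is smooth on $\mathbb R^d\setminus Z$, vanishes outside $\Omega$, and belongs to $F(Z)$.*

*Proof:* Use base 2. Partition $\Omega\setminus Z$ into *cells*, the cubes that are maximal among clear cubes of volume at most $1/(4n)$. Let a cell $Q$ have side $r_Q$, and put $\delta_Q=\inf_Q\delta$. Then $\delta_Q\le\delta\le2\delta_Q$ on $Q$. The parent of $Q$ is either not clear or too large, so $r_Q\ge\min(\delta_Q,h)/8$. It follows that

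$$G_n(\delta_Q)\,r_Q^{-|u|}\le8^k\delta_Q^{-A-|u|},\qquad|u|\le k.$$

The cells are locally finite away from $Z$. Hence, with $c_0=8^{-k}2^{-A-k}$, every function $c_0\sum_Q\pm G_n(\delta_Q)\psi_Q$ has the three stated properties.

Let $H=G_n(\delta_Q)$ on $Q$, so that $G_n(\delta)\le H\le2^A\delta^{-A}$. Only finitely many $\delta_Q$ exceed any given positive number, so we can list the cells with $\delta_Q$ nonincreasing. Go down the list, closing a group as soon as its volume reaches $1/(4n)$. Each closed group has volume in $[1/(4n),1/(2n)]$, and the cells left over have total volume at most $1/(4n)$. Call the leftover set $U_1$, and call the closed groups $U_2,\dots,U_N$, in reverse order of formation.

Put $a_i=\int_{U_i}H\,dx$ and $W^2=\sum_ia_i^2$. For $i\ge3$, the values of $H$ on $U_i$ do not exceed its average on $U_{i-1}$, which is at most $4na_{i-1}$. Thus

$$\int_{\Omega\setminus(U_1\cup U_2)}H^2dx\le8nW^2.$$

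Since $\operatorname{vol}(U_1\cup U_2)\le1/n$, the second term of (9) is at most $\sqrt8\,W$. By the Cauchy–Schwarz inequality, the integral of $H$ over any set of volume $1/n$ is at most $a_1+a_2+\sqrt8\,W$. This bounds the first term of (9). Altogether $R_n(Z)\le8W$.

Now give every cell in $U_i$ the sign $\sigma_i$, independently of the seed. Then $I=c_0I(\psi)\sum_i\sigma_ia_i$. Let $V\le W^2$ be the sum of $a_i^2$ over the groups that contain no node. Each group is missed with probability at least $1/2$, so $EV\ge W^2/2$. The seed and the signs of the other groups determine $\hat I$. Conditioning on them and using (6),

$$E|\hat I-I|\gtrsim E\sqrt V\ge EV/W\ge W/2.$$

Some fixed choice of signs has at least this average error. $\square$

**Theorem 1.** *Let $A>0$ and $0\le k\le d$, and let $\hat I$ be the average (2) over scrambled net points. For every admissible $Z$,*

$$\sup_{f\in F(Z)}E|\hat I-I|\asymp R_n(Z),$$

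*with constants depending only on $d$, $A$, $k$, $b$ and $t$.*

*Proof:* Lemma 4 gives the lower bound. For the upper bound we may assume $k\le\max(1,d-1)$. Indeed, if $k=d\ge2$, then lowering $k$ to $d-1$ enlarges $F(Z)$, and by Lemma 1(b) it preserves the order of $R_n$.

For a net, take $\widetilde f$ from Lemma 3. Choose a set $X$ of volume $1/n$ that lies between $\{\delta<\rho(1/n)\}$ and $\{\delta\le\rho(1/n)\}$. Apply (5) with $g_1=(f-\widetilde f)1_X$. Up to constants, the two terms of (5) are bounded by the two terms of (9).

For a sequence, the base $b$ expansion of $n$ splits the first $n$ points into at most $b-1$ blocks of each size $b^m\le n$, taken in decreasing order of size. Each block is a scrambled $(\min(t,m),m,d)$-net. By the triangle inequality and Lemma 1(a),

$$nE|\hat I-I|\lesssim\sum_{b^m\le n}b^mR_{b^m}\lesssim nR_n\sum_{b^m\le n}(b^m/n)^{A/d}\lesssim nR_n.\qquad\square$$

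We first apply this to point singularities. Put

$$\theta(L)=\begin{cases}L^{1/2},&A<d/2,\\(L\log(eL))^{1/2},&A=d/2,\\L^{A/d},&A>d/2.\end{cases}$$

**Corollary 1.** *Let $0<A<d$ and $k>d/2-A$. Let $Z\subset[0,1]^d$ have at most $L$ points, and let $f\in F(Z)$. Then scrambled net points give*

$$E|\hat I-I|\lesssim\theta(L)\,n^{-1+A/d}.$$

*If $A<d/2$, the same bound holds for the root mean square error.*

*Proof:* Here $v(r)\le L(2r)^d$, so $Z$ is admissible and $\rho_n(w)\ge(w/L)^{1/d}/2$. The right side of (10) is then at most a constant times

$$\int_0^1\Bigl(\frac Lw\Bigr)^{A/d}dw+\Bigl(\int_1^L\Bigl(\frac Lw\Bigr)^{2A/d}dw+\int_L^\infty\Bigl(\frac Lw\Bigr)^{2(A+k)/d}dw\Bigr)^{1/2}\lesssim\theta(L).$$

For $A<d/2$, reduce $k$ as in the proof of Theorem 1 and apply (4) to all of $f-\widetilde f$. We have

$$\|G_n(\delta)\|_2^2\le L\int_{\mathbb R^d}G_n(\|x\|)^2dx\lesssim Lh^{d-2A},$$

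which proves the claim for nets. Minkowski's inequality over the blocks extends it to sequences. $\square$

For $0\le s<d$ and $M\ge1$, let $\mathcal Z(s,M)$ be the family of nonempty compact $Z\subset[0,1]^d$ that can be covered by at most $Mr^{-s}$ closed balls of radius $r$, for every $0<r\le1$. Write $\nu=d-s$. These sets have $v(r)\le4^dMr^\nu$, so they are admissible when $A<\nu$. Define

$$\mu=\min\Bigl(\frac12+\frac kd,\,1-\frac A\nu\Bigr),\qquad\gamma=d-A-\frac s2,\qquad\alpha=\min\Bigl(\mu,\frac\gamma d\Bigr). \tag{13}$$

Let $\Lambda_n=\sqrt{\log n}$ if $A+k=\nu/2$, or if $s>0$ and $A=\nu/2$. Otherwise let $\Lambda_n=1$.

**Corollary 2.** *Let $Z\in\mathcal Z(s,M)$, $0<A<\nu$ and $n\ge2$. Then $R_n(Z)\lesssim n^{-\alpha}\Lambda_n$, and so scrambled net points have mean error $\lesssim n^{-\alpha}\Lambda_n$ on $F(Z)$. If also $v(r)\ge cr^\nu$ for $0<r\le1$, then $R_n(Z)\asymp n^{-\alpha}\Lambda_n$, with a lower constant depending on $c>0$.*

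*Proof:* We have $\rho(y)\gtrsim y^{1/\nu}$, and the extra hypothesis gives the reverse inequality. So it suffices to evaluate (9) for $\rho(y)=y^{1/\nu}$. With $r_0=n^{-1/\nu}\le h$ and $\varphi(r)=r^\nu G_n(r)^2/n$, its square has the order of

$$\varphi(r_0)+\int_{r_0}^1\varphi(r)\frac{dr}r .$$

The function $\varphi$ is a multiple of $r^{\nu-2A}$ on $[r_0,h]$ and of $r^{\nu-2A-2k}$ on $[h,1]$. Its values at $r_0$, $h$ and $1$ are $n^{-2+2A/\nu}$, $n^{-2\gamma/d}$ and $n^{-1-2k/d}$. The largest of these is $n^{-2\alpha}$.

The displayed quantity has that order unless $\varphi$ is constant on one of the two intervals and that interval is nondegenerate. This happens exactly in the two cases that define $\Lambda_n$. The constant value is then the maximum of $\varphi$, and the interval has logarithmic length of order $\log n$. $\square$

Owen's theorem does not assume (4). The Whitney cubes also give a bound in that generality.

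**Proposition 1.** *Let $k=d$, $Z\in\mathcal Z(s,M)$, $0<A<\nu$ and $f\in F(Z)$. If each $x_i$ is uniform, then*

$$E|\hat I-I|\lesssim(ED_n^*)^{1-(A+s)/d}.$$

*If the points also form a $(t,m,d)$-net with probability one, then $E|\hat I-I|\lesssim n^{-1+(A+s)/d}$.*

*Proof:* Let $Q$ be a clear cube of side $r$. Let $D(Q)$ be the supremum of $|\hat I(1_U)-\operatorname{vol}(U)|$ over half-open boxes $U\subseteq Q$. In the notation of Lemma 2, telescoping gives $T^1_N\cdots T_N^dg=\sum_yc_y1_{[y,1)}$, where $y$ runs over the grid of spacing $b^{-N}$ in $\Omega$. Here $c_y$ is a mixed difference in the coordinates $u=\{j\mid y^j>0\}$, so $|c_y|\le b^{-N|u|}$ and $\sum_y|c_y|\le2^d$. Letting $N\to\infty$ gives

$$|\hat I(f1_Q)-I(f1_Q)|\le2^dr^{-A}D(Q).$$

The bound on $v$ shows that there are $\lesssim b^{js}$ Whitney cubes of side $b^{-j}$. Those with $j>J$ lie in $\{\delta\le2b^{-J}\}$, over which $|f|$ has integral $\lesssim b^{-J(\nu-A)}$. Thus

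$$E|\hat I-I|\lesssim\sum_{j\le J}b^{j(A+s)}\max_QED(Q)+b^{-J(\nu-A)},$$

where the maximum is over $b$-adic cubes of side $b^{-j}$. For the first claim, use $D(Q)\le2^dD_n^*$ and choose $b^{-Jd}\asymp ED_n^*$.

For the second, take $J=\lfloor(m-t)/d\rfloor$. For $j\le J$, the points in a cube of side $b^{-j}$ rescale to a $(t,m-jd,d)$-net. A $(t,m',d)$-net has discrepancy $\lesssim(1+m')^{d-1}b^{-m'}$ (Niederreiter 1992, Chapter 4). Hence $D(Q)\lesssim(1+J-j)^{d-1}/n$, and the sum is $\lesssim b^{J(A+s)}/n$. $\square$

For $s=0$ the first bound contains (3). The second removes the $\epsilon$ for every randomization that preserves nets and makes each point uniform.

## 6 Optimality and Adaptive Sampling

A method with budget $n$ evaluates $f$ at no more than $n$ points and returns a measurable function of those values and of a random seed. Each point may depend on the seed and on the earlier values. The method is *nonadaptive* if the points depend on the seed alone. For a family $\mathcal Z$, define

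$$e_n^{\rm ad}(\mathcal Z)=\inf\ \sup_{Z\in\mathcal Z}\ \sup_{f\in F(Z)}E|\hat I-I|,$$

where the infimum is over all methods with budget $n$. Let $e_n^{\rm non}(\mathcal Z)$ be the infimum over nonadaptive methods. A method may depend on $A$, $k$ and $\mathcal Z$, but not on $Z$.

### 6.1 Hidden singularities

**Lemma 5.** *Let $Q_1,\dots,Q_K\subseteq\Omega$ be disjoint. Let $\phi_1,\dots,\phi_K$ be independent random functions, also independent of the signs $\sigma_i$. Suppose that $\phi_i$ vanishes outside $Q_i$, that $I(\phi_i)=a>0$, and that $\Pr(\phi_i(x)\ne0)\le K/(8n)$ for every $x$. Then each method with budget $n$ has mean error at least $a\sqrt{K/48}$ on the random function $\sum_i\sigma_i\phi_i$.*

*Proof:* Fix the seed. Say that $i$ is found if $\phi_i\ne0$ at some node.

Consider the run in which $\phi_i$ is replaced by zero. It is independent of $\phi_i$. Its nodes agree with those of the true run up to and including the first one at which $\phi_i\ne0$. By a union bound, the first $\lfloor2n/K\rfloor$ nodes in $Q_i$ find $i$ with probability at most $1/4$. At most $K/2$ of the sets $Q_i$ receive more than $2n/K$ nodes. So the number $N$ of indices not found has $EN\ge K/4$.

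Given all the $\phi_i$ and the observed values, the signs of the indices not found remain independent and uniform. By (6), the mean error is at least $aE\sqrt{N/3}\ge aEN/\sqrt{3K}$. $\square$

The probability condition is automatic when $K\ge8n$. We build the functions $\phi_i$ from *spikes*. The spike on a cube $Q\subseteq\Omega$ of side $r$ is $r^{-A}\psi_Q$. A finite signed sum of spikes on disjoint cubes belongs to $F(Z)$, where $Z$ is the set of their corners, because $\delta\le r$ on each cube.

**Theorem 2.** *Let $0<A<d$, $k>d/2-A$ and $1\le L\le n$. Let $\mathcal Z_L$ be the family of nonempty subsets of $[0,1]^d$ with at most $L$ points. If $A\ne d/2$, then*

$$e_n^{\rm ad}(\mathcal Z_L)\asymp e_n^{\rm non}(\mathcal Z_L)\asymp\theta(L)\,n^{-1+A/d}.$$

*If $A=d/2$, both errors lie between constant multiples of $\sqrt{L/n}$ and $\sqrt{L\log(eL)/n}$.*

*Proof:* Corollary 1 gives the upper bounds. Put $L'=\lfloor L^{1/d}\rfloor^d\asymp L$ and $r=h/16$.

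Split $\Omega$ into $K=L'$ congruent cubes $Q_i$, whose side is at least $h$. Let $\phi_i$ be a spike of side $r$, with its corner uniform on the subcube of half the side that shares the corner of $Q_i$. Then $\Pr(\phi_i(x)\ne0)\le(2r)^dK\le K/(8n)$. Lemma 5 gives $e_n^{\rm ad}\gtrsim L^{1/2}n^{-1+A/d}$.

Next take $K=1$, and a cube of side $r$ with its corner uniform on $[0,1/2)^d$. Split this cube into $L'$ congruent cubes, and let $\phi_1$ be the sum of their spikes. Its integral has order $r^{d-A}L^{A/d}$, and $\Pr(\phi_1(x)\ne0)\le(2r)^d\le1/(8n)$. Lemma 5 gives $e_n^{\rm ad}\gtrsim L^{A/d}n^{-1+A/d}$. $\square$

### 6.2 Sets of positive dimension

For $s>0$ put $\beta=\min(\mu,\gamma/s)$, with $\mu$ and $\gamma$ from (13). The method in the next lemma treats a violation of the bound in Lemma 2 as proof that $Z$ is nearby.

**Lemma 6.** *Let $0<s<d$, $0<A<\nu/2$ and $n\ge2$. There is an adaptive method that, for all $Z\in\mathcal Z(s,M)$ and $f\in F(Z)$, uses $\lesssim n$ function values, is unbiased, and has root mean square error $\lesssim n^{-\beta}$ if $\gamma\ne s\mu$. If $\gamma=s\mu$, the bound is $n^{-\beta}(\log n)^{3/2}$.*

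*Proof:* We may assume $k\le\max(1,d-1)$, since this reduction does not change $\mu$. Use base 2. Let $J=\lceil s^{-1}\log_2n\rceil$. Let $p_0,\dots,p_J$ be positive numbers with sum one, to be chosen below, and put

$$N_j=\lceil np_j2^{-js}\rceil,\qquad\tau_j=2C_12^{jA}N_j^{-k/d}.$$

Note that $N_J=1$. For a dyadic cube $Q$ of side $2^{-j}$, let $P_Q$ be $S_{Q,q}f$ with $q=\lfloor\log_2N_j\rfloor$, clipped to $[-2^{jA},2^{jA}]$. If $Q$ is clear, then $|f|\le2^{jA}$ on $Q$, and Lemma 2 gives $|f-P_Q|\le\tau_j$ there.

Start with $\Omega$ as the only active cube, at level $0$. In each active cube $Q$ of level $j<J$, draw $N_j$ independent uniform test points. Accept $Q$ if $|f-P_Q|\le\tau_j$ at all of them. Otherwise activate its $2^d$ children. Accept every active cube of level $J$.

The accepted cubes partition $\Omega$. In each accepted cube $Q$ of level $j$, draw $N_j$ fresh independent uniform points $x_{Q,i}$. Return

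$$\sum_{j=0}^J\ \sum_{Q\text{ accepted at level }j}\Bigl(\int_QP_Q\,dx+\frac{2^{-jd}}{N_j}\sum_{i=1}^{N_j}(f-P_Q)(x_{Q,i})\Bigr).$$

A clear cube is never subdivided. So $\delta\le4\cdot2^{-j}$ on every active cube of level $j$, and there are always $\lesssim2^{js}$ such cubes. The number of function values is $\lesssim\sum_j2^{js}N_j\lesssim n+2^{Js}\lesssim n$.

Given the tests, the estimate is unbiased, and its variance is at most

$$\sum_j\frac{2^{-jd}}{N_j}\sum_{Q\text{ accepted at level }j}\int_Q(f-P_Q)^2dx.$$

Let $X_j$ be the part of the accepted cubes of level $j$ on which $|f-P_Q|>\tau_j$. If that inequality holds on a fraction $\pi$ of an active cube of level $j<J$, the cube is accepted with probability $(1-\pi)^{N_j}$. Since $\pi(1-\pi)^{N_j}\le1/N_j$,

$$E\operatorname{vol}(X_j)\lesssim2^{-j\nu}/N_j .$$

This also holds for $j=J$, because $N_J=1$.

On $X_j\setminus Z$ we have $|f-P_Q|\le\delta^{-A}+2^{jA}\lesssim\delta^{-A}$. From $\rho(y)\gtrsim y^{1/\nu}$ we get $\int_{X_j}\delta^{-2A}dx\lesssim\operatorname{vol}(X_j)^{1-2A/\nu}$. By Jensen's inequality, the mean square error is at most a constant times

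$$\sum_{j=0}^J\frac{2^{-jd}}{N_j}\Bigl(2^{-j\nu}\tau_j^2+\Bigl(\frac{2^{-j\nu}}{N_j}\Bigr)^{1-2A/\nu}\Bigr)\lesssim\sum_{j=0}^J2^{-2j\gamma}N_j^{-2\mu}\le n^{-2\mu}\sum_{j=0}^J2^{2j(s\mu-\gamma)}p_j^{-2\mu}.$$

Take $p_j$ proportional to $2^{j\kappa}$, where $\kappa=2(s\mu-\gamma)/(1+2\mu)$. The last sum becomes $(\sum_{j=0}^J2^{j\kappa})^{1+2\mu}$. It is bounded if $\gamma>s\mu$, has order $n^{2\mu-2\gamma/s}$ if $\gamma<s\mu$, and is at most $(J+1)^3$ if $\gamma=s\mu$. $\square$

**Theorem 3.** *Let $0\le s<d$, $M\ge1$, $0<A<d-s$, $0\le k\le d$ and $n\ge2$, and write $\mathcal Z=\mathcal Z(s,M)$.*

*(a) We have $e_n^{\rm non}(\mathcal Z)\asymp n^{-\alpha}\Lambda_n$, and scrambled net points attain this order.*

*(b) Let $s>0$. If $A\ne\nu/2$ and $\gamma\ne s\mu$, then $e_n^{\rm ad}(\mathcal Z)\asymp n^{-\beta}$. In the two excluded cases, $n^{-\beta}\lesssim e_n^{\rm ad}(\mathcal Z)\lesssim n^{-\beta}(\log n)^{3/2}$.*

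*Proof:* We use a Cantor set. Call a position $i\ge1$ free if $\lfloor is/d\rfloor>\lfloor(i-1)s/d\rfloor$. Let $Y_j$ consist of the points whose coordinates have nonzero binary digits only in free positions $i\le j$. Then $2^{js-d}<|Y_j|\le2^{js}$, and the cubes of side $2^{-j}$ with corners in $Y_j$ are disjoint.

Let $Y$ be the closure of $\bigcup_jY_j$. It satisfies $Y_j\subseteq Y\subseteq Y_j+[0,2^{-j}]^d$. Choosing $j$ with $2^{-j-1}\le r\le2^{-j}$ shows that $Y\in\mathcal Z(s,1)$. The disjoint cubes show that $v(r)\gtrsim r^\nu$ for $Y$. Let $\xi$ be uniform on $[0,1/2)^d$. The sets $Y_j$, $\xi+Y_j/2$ and $\xi+Y/2$ also belong to $\mathcal Z(s,1)$.

(a) Corollary 2 gives the upper bound. For the lower bound, let $f$ have the three properties in Lemma 4, with $Z=Y$. Then $f_\xi(x)=f(2(x-\xi))$ belongs to $F(\xi+Y/2)$, and $I(f_\xi)=2^{-d}I(f)$. Apply a nonadaptive method to $f_\xi$, with $\xi$ independent of its seed, and multiply the result by $2^d$. This estimates $I(f)$ from the nodes $2(x_i-\xi)$, each of which has density at most one. Lemma 4 and Corollary 2 give $e_n^{\rm non}\gtrsim R_n(Y)\gtrsim n^{-\alpha}\Lambda_n$.

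(b) If $A\ge\nu/2$, then $\alpha=\beta=1-A/\nu$, and the upper bound follows from (a). If $A<\nu/2$, use Lemma 6 with $n$ reduced by a constant factor to meet the budget. For bounded $n$ the estimate $0$ suffices, since $|I|\lesssim1$.

The lower bound comes from three applications of Lemma 5.

First, split $\Omega$ into $K$ congruent cubes $Q_i$ of side $r$, with $8n\le K\lesssim n$, and take $\phi_i=r^k\psi_{Q_i}$. The signed sums lie in every $F(Z)$, because $\delta\le1$. The error is $\gtrsim n^{-1/2-k/d}$.

Second, let $j$ be least with $2^{j\nu}\ge8n$, and take $K=1$. Let $\phi_1$ be the sum of the spikes of side $2^{-j-1}$ with corners in $\xi+Y_j/2$. Then $\Pr(\phi_1(x)\ne0)\le|Y_j|2^{-jd}\le1/(8n)$. The error is $\gtrsim2^{-j(\nu-A)}\asymp n^{-1+A/\nu}$.

Third, let $j$ be least with $K=|Y_j|\ge8n$. Let the $\phi_i$ be the spikes of side $2^{-j}$ with corners in $Y_j$. The error is $\gtrsim n^{1/2}2^{-j(d-A)}\asymp n^{-\gamma/s}$.

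The largest of these three bounds is $n^{-\beta}$. $\square$

Taking $s=0$ in (a) shows that $k>d/2-A$ is necessary for a nonadaptive method to attain $n^{-1+A/d}$ on point singularities. For $s>0$, the identity $\gamma/d=1/2+(\nu/2-A)/d$ shows that $\beta>\alpha$ exactly when $\nu/2-k<A<\nu/2$.

## 7 Discussion

Owen (2006b) closes by asking how generally RQMC is superior to Monte Carlo for singular functions. For the worst case over $\mathcal Z(s,M)$, the dividing line is $A=(d-s)/2$. Below it, any $k\ge1$ gives $\alpha>1/2$, so scrambled nets gain a power of $n$. Above it, (5) with $\widetilde f=0$ and $\Gamma=1$ shows that plain Monte Carlo already has mean error $\lesssim n^{-1+A/(d-s)}$. By Theorems 2 and 3, no method improves on that order.

The value of searching for the singularity depends on its dimension. A point singularity can be confined to a region of volume about $1/n$ that no method is likely to visit, so a search does not improve the worst case order. A set of positive dimension can instead cause error through many pieces, and the covering bound forces those pieces to cluster. Lemma 6 exploits the clustering, at the price of knowing the parameters and the scale in (7). Scrambled nets need none of that information.

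The lower bounds are worst case statements, and the unfavorable integrand may depend on $n$. A particular integrand can be easier. Our constants grow quickly with $d$, so the results do not say at what sample size the rates take hold. For adaptive methods, logarithmic gaps remain in the two excluded cases of Theorem 3(b), and in the dependence on $L$ at $A=d/2$ in Theorem 2.
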